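\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\calG}{\mathcal G}
\newcommand{\calV}{\mathcal V}
\newcommand{\calX}{\mathcal X}
\newcommand{\calK}{\mathcal K}
\newcommand{\calN}{\mathcal N}
\newcommand{\bE}{\mathbb E}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title{A Deterministic Sum-of-Squares Lower Bound for Hidden Induced Structures, with an Application to Paley Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the sum-of-squares (SoS) hierarchy can certify that a host graph $G$ on $n$ vertices has no induced copy of a structure $\Gamma$. Neither graph is assumed to be random. For a graph $F$, let $\Lambda_D(F)$ be the least $\lambda\geq\sqrt{v(F)}$ such that every pattern on $v\leq D$ vertices, none of them isolated, has signed count at most $\lambda^v$ in absolute value. We prove that if $\Lambda_D(\Gamma)\Lambda_D(G)\leq n^{1-\eps}$ for a suitable $D=O(d^2/\eps^3)$, then the degree-$2d$ relaxation is feasible, with every constraint satisfied exactly. For fixed $\eps$ and a fixed reference edge density, this holds for large $n$ and for $d$ up to a small power of $\log n$.

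We give two applications. First, at these degrees SoS cannot exclude any graph on at most $p^{1/8-\eps}$ vertices from the Paley graph of large prime order $p$. In particular, no constant level of the hierarchy can prove that Paley graphs have clique number $p^{o(1)}$. Second, in Huleihel's model of an induced structure planted in a dense Erd\H{o}s--R\'enyi graph, a low-degree lower bound at host size $n^{1-\eps}$ implies a constant-degree SoS lower bound at host size $n$, whatever the structure.
\end{abstract}

\section{Introduction}

Many planted problems can be solved by exhaustive search long before any efficient method succeeds. Huleihel \cite{Hul} proposed to study this gap for a general structure $\Gamma$, planted as an induced subgraph of a random graph. He asked which property of $\Gamma$ makes the problem hard, and gave evidence of hardness through the low-degree likelihood ratio.

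The low-degree likelihood ratio is a weighted sum of squares of signed subgraph counts. Semidefinite programs have access to much more. They use the spectra of large matrices built from the input, and they exploit hard constraints such as the requirement that a copy be induced. Lower bounds against the sum-of-squares (SoS) hierarchy are accordingly harder to obtain. For problems of this kind they have mostly been proved for one structure at a time, and for hosts with independent edges.

We show that the signed counts are nevertheless enough. One inequality between the counts of the structure and the counts of the host forces the SoS relaxation to be feasible. As the inequality involves no probability, it can be verified for explicit hosts.

\subsection{Problem Setup}

Let $\Gamma$ be a graph on $[k]$, with $k\geq1$, and let $G$ be a graph on $[n]$. The detection problem of \cite{Hul} is
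\begin{equation}\label{eq:test}
\mathcal H_0:\ G\sim\calG(n,q)\qquad\text{vs.}\qquad \mathcal H_1:\ G\sim\calG(n,q,k,\Gamma).
\end{equation}
Under $\mathcal H_1$, a uniformly random injection $[k]\to[n]$ places an induced copy of $\Gamma$, and each remaining pair is an edge independently with probability $q$. One way to reject $\mathcal H_1$ is to certify that $G$ has no induced copy of $\Gamma$. This task makes sense for every host.

A \emph{site} is a pair $(i,u)\in[k]\times[n]$, with \emph{label} $i$ and \emph{position} $u$. Distinct sites $(i,u)$ and $(j,v)$ \emph{conflict} if $i=j$, if $u=v$, or if exactly one of $ij\in\Gamma$ and $uv\in G$ holds. The induced embeddings of $\Gamma$ in $G$ are the solutions of
\begin{equation}\label{eq:system}
x_{iu}^2=x_{iu},\qquad x_{iu}x_{jv}=0\ \text{ for conflicting sites},\qquad \sum_{u\in[n]}x_{iu}=1\ \text{ for }i\in[k].
\end{equation}

\begin{definition}[Pseudo-copy]
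A degree-$2d$ pseudo-copy of $\Gamma$ in $G$ is a linear functional $\Psi$ on polynomials of degree at most $2d$ such that $\Psi(1)=1$, $\Psi(f^2)\geq0$ whenever $\deg f\leq d$, and $\Psi(fP)=0$ for each equation $P=0$ in \eqref{eq:system} and each $f$ with $\deg(fP)\leq2d$.
\end{definition}

Pseudo-copies are the feasible points of the degree-$2d$ SoS relaxation. If one exists, then \eqref{eq:system} has no degree-$2d$ SoS refutation, even with coefficients of unbounded size.

Fix a reference density $q\in(0,1)$. For a graph $F$ and distinct vertices $u,v$, let $W^F_{uv}=(\Ind[uv\in F]-q)/\sqrt{q(1-q)}$.

\begin{definition}[Signed counts]
The signed count of a graph $H$ in $F$ is
\[
c_H(F)=\sum_{\pi:\calV(H)\hookrightarrow\calV(F)}\ \prod_{ab\in H}W^F_{\pi(a)\pi(b)},
\]
where the sum is over injections. We define
\[
\Lambda_D(F)=\max\Big\{\sqrt{v(F)},\ \max_H|c_H(F)|^{1/v(H)}\Big\},
\]
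where $H$ ranges over graphs with $2\leq v(H)\leq D$ and no isolated vertices.
\end{definition}

For fixed $D$ and $q$, the parameter $\Lambda_D$ has order $m$ for a clique on $m$ vertices. It is $m^{1/2+o(1)}$ for a typical sample of $\calG(m,q)$. Thus it measures quasirandomness \cite{CGW} on a polynomial scale.

\subsection{Connection to the Literature and Motivation}

\noindent\textbf{General planted structures.} The low-degree lower bound of \cite{Hul} applies to every structure with $k\leq n^{1/2-\eps}$. The matching tests in that paper need the edge density of $\Gamma$ to be separated from $q$, and without this separation the threshold can be much higher. Abram et al.\ \cite{ABIKN} conjectured that a random structure stays hidden up to $k=n^{1-\eps}$, and Bogdanov, Jones, Rosen and Zadik \cite{BJRZ} proved this for low-degree tests. General non-induced structures are treated in \cite{YZZ,EH}. Some rigorous consequences of low-degree bounds appear in \cite{HKKLMT,CL}.

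\medskip
\noindent\textbf{SoS lower bounds.} Barak et al.\ \cite{BHKKMP} introduced pseudo-calibration and proved a nearly tight lower bound for cliques in $\calG(n,1/2)$. Pang \cite{Pang} treated the exact size constraint. Hopkins et al.\ \cite{HKPRSS} conjectured that low-degree polynomials capture SoS for noise-robust planted problems. Potechin and Rajendran \cite{PR} gave general conditions under which a pseudo-calibrated moment matrix is positive semidefinite on random inputs. Conditions for lifting degree-2 solutions over the hypercube were found in \cite{MRX,Kun}. Lower bounds for graph isomorphism on specially built instances follow from reductions from linear equations \cite{OWWZ}.

\medskip
\noindent\textbf{Paley graphs.} For a prime $p\equiv1\pmod4$, the Paley graph $P_p$ joins two elements of $\mathbb F_p$ when their difference is a nonzero square. Its clique number is believed to be polylogarithmic, whereas the upper bound of \cite{HP} has order $\sqrt p$. Convex relaxations have been proposed as a way to close this gap. Kunisky and Yu \cite{KY} proved that the degree-4 SoS value is $\Omega(p^{1/3})$. We know of no earlier lower bound whose exponent stays away from zero as the degree grows.

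\medskip
\noindent\textbf{Sources of the method.} Our candidate moments are the pseudo-calibrated ones, and we split graphs along extremal minimum separators. Both ideas come from \cite{BHKKMP}. Lemma~\ref{lem:norm} is a deterministic counterpart of the graph matrix bounds of \cite{AMP}, and its proof adapts their trace argument. Lemma~\ref{lem:pure} is an approximate Efron--Stein decomposition in the spirit of \cite{GLL}. Repairing approximately satisfied constraints by a small perturbation also appears in \cite{GJJPR}. What we add is the derivation of norm bounds from scalar counts, and a treatment of collisions among labels and among positions at the same time. One family of collision terms is too large to bound, and we make it cancel exactly.

\subsection{Main Contributions}

\begin{itemize}
\item\textbf{A deterministic criterion.}
\begin{question}
Which properties of a structure and a host suffice to defeat SoS?
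\end{question}
Theorem~\ref{thm:main} shows that $\Lambda_D(\Gamma)\Lambda_D(G)\leq n^{1-\eps}$ suffices at degree $2d$. Here $D=O(d^2/\eps^3)$, and $n$ must be large in terms of $d$, $\eps$ and $q$.

\item\textbf{Explicit hosts.}
\begin{question}
Can a high enough constant level of SoS bound the clique number of $P_p$ by an arbitrarily small power of $p$?
\end{question}
It cannot. At every constant degree, $P_p$ has a pseudo-copy of every graph on at most $p^{1/8-o(1)}$ vertices (Corollary~\ref{cor:paley}).

\item\textbf{Statistical-computational gaps.}
\begin{question}
In the model \eqref{eq:test}, does the failure of low-degree polynomials imply the failure of SoS?
\end{question}
Theorem~\ref{thm:lowdeg} answers yes for every structure, at constant SoS degree and near-constant density, at the cost of a factor $n^\eps$ in the size of the host.
\end{itemize}

\subsection{Notation and Paper Organization}

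Graphs are simple unless stated otherwise. We write $\calV(F)$ for the vertex set of $F$, $v(F)$ for its size, and $\calN(A)$ for the set of neighbors of a vertex set $A$. A single vertex counts as a path, and disjoint paths are vertex-disjoint. We put $(n)_v=n(n-1)\cdots(n-v+1)$. The norm of a matrix is its operator norm. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conc} lists open problems.

\section{Main Results}\label{sec:main}

\subsection{The Deterministic Criterion}

\begin{theorem}[Product criterion]\label{thm:main}
There is an absolute constant $\mathsf C$ with the following property. Let $d\geq1$ be an integer, let $\eps\in(0,1/2]$ and $q\in(0,1)$, and put $D=\lceil10^5d^2/\eps^3\rceil$. Suppose that
\begin{equation}\label{eq:large}
\log n\geq(d/\eps)^{\mathsf C}\log\frac1{q(1-q)}.
\end{equation}
If $G$ has $n$ vertices and
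\begin{equation}\label{eq:product}
\Lambda_D(\Gamma)\,\Lambda_D(G)\leq n^{1-\eps},
\end{equation}
then $G$ has a degree-$2d$ pseudo-copy of $\Gamma$.
\end{theorem}

For fixed $d$ and $\eps$, condition \eqref{eq:product} involves a bounded number of statistics of each graph, and these are computed separately.

\subsection{Paley Graphs}

\begin{theorem}[Signed counts of Paley graphs]\label{thm:paley}
Let $q=1/2$. For every prime $p\equiv1\pmod4$ and every $D\geq2$, we have $\Lambda_D(P_p)\leq2^{O(D)}p^{7/8}$.
\end{theorem}

The point is that the exponent does not depend on $D$. Applying Weil's bound in one variable saves only a factor $\sqrt p$ in $c_H$, and we need a fixed saving for each vertex of $H$.

\begin{corollary}[SoS on Paley graphs]\label{cor:paley}
There is an absolute constant $c>0$ such that the following holds for every fixed $\eps\in(0,1/8)$, every sufficiently large prime $p\equiv1\pmod4$, and every $d\leq(\log p)^c$. The graph $P_p$ has a degree-$2d$ pseudo-copy of every graph on at most $p^{1/8-\eps}$ vertices. In particular, the degree-$2d$ SoS relaxation of its clique number has value at least $\lfloor p^{1/8-\eps}\rfloor$.
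\end{corollary}

The clique relaxation is the usual one: maximize $\sum_uy_u$ subject to $y_u^2=y_u$ and to $y_uy_v=0$ for non-edges $uv$.

\subsection{Statistical-Computational Gaps}

Let $L_{m,\leq D'}$ be the likelihood ratio of \eqref{eq:test} at host size $m$, projected onto polynomials of degree at most $D'$. Its norm is taken in $L^2(\calG(m,q))$.

\begin{theorem}[From low degree to SoS]\label{thm:lowdeg}
Fix $d\geq1$ and $\eps\in(0,1)$. There is a constant $D'=D'(d,\eps)$ such that the following holds when $q(1-q)\geq n^{-o(1)}$. Put $m=\lfloor n^{1-\eps}\rfloor$ and let $G\sim\calG(n,q)$. With probability $1-o(1)$, $G$ has a degree-$2d$ pseudo-copy of every structure $\Gamma$ that has at most $m$ vertices and satisfies $\norm{L_{m,\leq D'}}\leq n^{\eps/8}$. The same holds if the edge indicators of $G$ are only $D'$-wise independent with mean $q$.
\end{theorem}

A single event works for all these structures, so $\Gamma$ may be chosen after seeing $G$. For each of them the relaxation is feasible with high probability under both hypotheses in \eqref{eq:test}, so testing its feasibility is powerless. The structures may have far more than $\sqrt n$ vertices, as in the low-degree bounds of \cite{BJRZ}.

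\subsection{Further Discussion}

The exponent $1$ in \eqref{eq:product} cannot be raised. For fixed $q$, the classical eigenvalue bound is a degree-2 proof that $\calG(n,q)$ has no clique of size $n^{1/2+\eps}$. For this pair the product in \eqref{eq:product} is $n^{1+\eps+o(1)}$. We do not claim that \eqref{eq:product} is necessary for every pair.

Most of the pseudo-copies in Corollary~\ref{cor:paley} provably correspond to no true copy. Let $G$ be any host and put $t=\lceil3\log_2n\rceil$. A uniformly random graph on $t$ vertices embeds in $G$ with probability at most $n^t2^{-\binom t2}=o(1)$. If the first $t$ vertices of $\Gamma$ do not embed, then expanding $\prod_{i\leq t}\sum_ux_{iu}=1$ refutes \eqref{eq:system} at degree $t$. Hence, for almost all structures with between $3\log_2p$ and $p^{1/8-\eps}$ vertices, the degree needed to exclude them from $P_p$ lies between $(\log p)^c$ and $O(\log p)$.

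In two special cases the earlier bounds are stronger than ours. For cliques in $\calG(n,1/2)$, \cite{BHKKMP} reaches logarithmic degree. For cliques in $P_p$ at degree $4$, \cite{KY} has the exponent $1/3$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Put
\[
\theta=n^{-\eps},\quad N=\Lambda_D(G),\quad \Lambda=\theta n/N,\quad \delta=\eps/20,\quad T=\lceil20d/\eps\rceil,\quad \ell=\lceil2T/\delta\rceil.
\]
Then $\Lambda\geq\Lambda_D(\Gamma)\geq1$, $\sqrt n\leq N\leq\theta n$ and $k\leq\Lambda^2\leq n$. Also $4\ell T\leq D$ and $\theta^T\leq n^{-20d}$.

We write $a\lesssim b$ if $a\leq(q(1-q))^{-(d/\eps)^{O(1)}}b$, with an absolute constant in the $O(1)$. The hidden factor absorbs the number of graphs, partitions and orderings on $O(D)$ points, and any product of $O(D^2)$ entries of $W^\Gamma$ and $W^G$. We choose $\mathsf C$ in \eqref{eq:large} so that $n^\delta\geq100T^2$ and every hidden factor below is at most $n^\delta$.

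Step 1 turns the counts into norm bounds. Steps 2 and 3 build a functional that satisfies the linear constraints. Steps 4 to 7 show that it is nonnegative on squares.

\medskip
\noindent\textbf{Step 1: Norm bounds.} A \emph{shape} $(\alpha;U,V)$ is a graph with two vertex subsets, its left and right boundaries, which may overlap. It is \emph{proper} if it has no isolated vertex outside $U\cup V$. For a graph $F$, let $M^F_\alpha$ be the matrix with rows indexed by injections $\rho:U\to\calV(F)$, columns indexed by injections $\rho':V\to\calV(F)$, and entries
\[
M^F_\alpha[\rho,\rho']=\sum_{\substack{\pi:\calV(\alpha)\hookrightarrow\calV(F)\\ \pi|_U=\rho,\ \pi|_V=\rho'}}\ \prod_{ab\in\alpha}W^F_{\pi(a)\pi(b)}.
\]

\begin{lemma}\label{lem:norm}
Let $(F,\lambda)$ be $(\Gamma,\Lambda)$ or $(G,N)$. Let $\alpha$ be a proper shape with $v\leq2T$ vertices. Suppose that it has $s$ disjoint $U$--$V$ paths, and that at least $b$ vertices of $U\cup V$ lie on none of them. Then
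\[
\norm{M^F_\alpha}\lesssim n^\delta\lambda^{v-s}\big(\sqrt{v(F)}/\lambda\big)^b.
\]
\end{lemma}

\begin{proof}
First let $b=0$, and write $M=M_\alpha^F$. The trace of $(MM^\top)^\ell$ is a sum over injections of $2\ell$ copies of $\alpha$, in which cyclically consecutive copies agree alternately on $V$ and on $U$. Group the terms according to which vertices receive the same image. Each of the $\lesssim1$ patterns gives a loopless multigraph whose vertices are the classes of the pattern. There are at most $4\ell T\leq D$ classes.

Call a class \emph{anchored} if it meets an edge of multiplicity one. Let $e_c=1$ if the class $c$ is anchored, and $e_c=2$ otherwise. The entries of $W^F$ satisfy $W^2=1+\frac{1-2q}{\sqrt{q(1-q)}}W$. Using this identity to reduce multiple edges, we write the contribution of a pattern as a combination of signed counts of simple graphs, with total coefficient $\lesssim1$. No anchored class is isolated in any of these graphs. By the definition of $\Lambda_D$, such a count is bounded by a factor $\lambda$ for each non-isolated vertex and a factor $v(F)\leq\lambda^2$ for each isolated one. The pattern therefore contributes $\lesssim\lambda^{\sum_ce_c}$.

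Let $m_c$ be the number of copies that contain $c$, so that $\sum_cm_c=2\ell v$. If $m_c=1$, then $c$ is not a boundary vertex, so it is anchored by properness. Thus $m_c\geq e_c$ for all $c$.

Consider one of the $s$ paths in copy $j$, where $1<j<2\ell$. One end occurs in an earlier copy and the other in a later copy. If some vertex of the path occurs both earlier and later, charge the path to this occurrence. Otherwise the path has an edge $xy$ such that $x$ occurs earlier and $y$ does not. Since $x$ does not occur later, this edge has multiplicity one. In this case charge the path to the occurrence of $x$, which is the last occurrence of an anchored class.

No occurrence is charged twice, and a first occurrence is never charged. A last occurrence is charged only if its class is anchored. So class $c$ receives at most $m_c-e_c$ charges, and $\sum_ce_c\leq2\ell v-(2\ell-2)s$. Taking the $2\ell$-th root gives $\norm M\lesssim\lambda^{v-s+s/\ell}\leq n^\delta\lambda^{v-s}$.

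Now let $x$ be a boundary vertex off the paths. If $x\in U\cap V$, it is itself a further path. Otherwise, say, $x\in U\setminus V$. Split the rows of $M$ into $v(F)$ blocks according to the image of $x$. Apart from zero columns, each block is a submatrix of the matrix $M'$ of $(\alpha;U,V\cup\{x\})$. Hence $\norm M\leq\sqrt{v(F)}\norm{M'}$, and the new shape has the further path $x$. Repeating this $b$ times proves the lemma.
\end{proof}

\medskip
\noindent\textbf{Step 2: Functions of a few labels.} A \emph{matching} is a set of sites with distinct labels and distinct positions. It is \emph{valid} if no two of its sites conflict. For a matching $S$, put
\[
w(S)=\prod_{\{(i,u),(j,v)\}\subseteq S}\big(1+W^\Gamma_{ij}W^G_{uv}\big).
\]
A factor is $0$ for a conflicting pair, and is $1/q$ or $1/(1-q)$ otherwise. So $w(S)=0$ for invalid $S$, and $1\leq w(S)\lesssim1$ for valid $S$ of size at most $2d$.

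For $I\subseteq[k]$ with $|I|\leq2d$, let $\calX_I$ be the set of valid matchings with label set $I$. Give the functions on $\calX_I$ the inner product
\[
\langle a,b\rangle_I=n^{-|I|}\sum_{S\in\calX_I}w(S)a(S)b(S).
\]
For $J\subseteq I$, let $S_J$ be the part of $S$ with labels in $J$. A function $a$ on $\calX_J$ \emph{lifts} to the function $S\mapsto a(S_J)$ on $\calX_I$. Call a function $a$ on $\calX_I$ \emph{pure} if it is orthogonal to all lifts from proper subsets of $I$. Equivalently,
\begin{equation}\label{eq:pure}
\sum_{S\in\calX_I:\ S\supseteq S_0}w(S)a(S)=0\qquad\text{for all }J\subsetneq I\text{ and }S_0\in\calX_J.
\end{equation}

\begin{lemma}\label{lem:pure}
Every function $a$ on $\calX_I$ is, in a unique way, a sum over $J\subseteq I$ of lifts of pure functions $a_J$ on $\calX_J$. Moreover $\sum_J\norm{a_J}_J^2\leq2\norm a_I^2$.
\end{lemma}

\begin{proof}
Existence follows by orthogonal projection and induction on $|I|$. Uniqueness follows from the inequality. To prove the inequality, it suffices to show that pure functions $a$ on $\calX_J$ and $b$ on $\calX_{J'}$ satisfy
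\begin{equation}\label{eq:nearorth}
\big|\langle a,b\rangle_I-\Ind[J=J']\langle a,b\rangle_J\big|\lesssim n^\delta\theta\norm a_J\norm b_{J'}.
\end{equation}
Assume that both norms are $1$. Put $a'(S)=w(S)a(S)$ and $b'(S)=w(S)b(S)/w(S_{J\cap J'})$, and extend these functions by zero to $[n]^J$ and $[n]^{J'}$. Their Euclidean norms are $\lesssim n^{|J|/2}$ and $\lesssim n^{|J'|/2}$. We have
\[
\langle a,b\rangle_I=n^{-|I|}\sum_{u:I\hookrightarrow[n]}a'(u_J)b'(u_{J'})\prod_{ij}\big(1+W^\Gamma_{ij}W^G_{u_iu_j}\big),
\]
where $ij$ runs over the pairs in $I$ that lie in neither $J$ nor $J'$. Expand the product as a sum over sets $E$ of such pairs. Summing out a label outside $J\cup J'$ that $E$ does not touch gives a constant factor $1-O(d/n)$. Let $r$ be the number of labels outside $J\cup J'$ that $E$ touches.

If $r>0$, apply Lemma~\ref{lem:norm} to $G$ and the shape with edge set $E$ and boundaries $J,J'$. Use the one-vertex paths in $J\cap J'$. The matrix has norm $\lesssim n^\delta N^rn^{|J\triangle J'|/2}$, so the term is $\lesssim n^\delta(N/n)^r\leq n^\delta\theta$. If $r=0$ and $E\neq\emptyset$, then $E$ has an edge between $J\setminus J'$ and $J'\setminus J$. Using it as one more path bounds the term by $\lesssim n^\delta N/n\leq n^\delta\theta$.

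Finally let $E=\emptyset$. If $J=J'$, the term is $(1-O(d^2/n))\langle a,b\rangle_J$. Otherwise we may assume $J\not\subseteq J'$. By \eqref{eq:pure}, the sum of $a'b'$ over all of $[n]^{J\cup J'}$ is zero. It remains to bound the sum over tuples in which a position on $J\setminus J'$ equals one on $J'\setminus J$. Fix the positions on $J\cap J'$. The indicator matrix of this event has an $O(d^2/n)$ fraction of ones in each row and column, so its norm is $O(d^2/n)\,n^{|J\triangle J'|/2}$. The term is therefore $O(d^2/n)$. This proves \eqref{eq:nearorth}.
\end{proof}

\medskip
\noindent\textbf{Step 3: The functional.} For a graph $R$ whose vertex set is a matching, let $\omega(R)$ be the product of $W^\Gamma_{ij}W^G_{uv}$ over its edges $\{(i,u),(j,v)\}$. For a matching $S$ with $|S|\leq2d$, define
\begin{equation}\label{eq:phi}
\varphi(S)=\sum_R\frac{\omega(R)}{(n)_{v(R)}}.
\end{equation}
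Here $R$ ranges over such graphs with $S\subseteq\calV(R)$, with $v(R)\leq T$, and with no isolated vertex outside $S$. Put $\varphi(S)=0$ if $S$ is not a matching. Summing over the edges inside $S$ produces the factor $w(S)$, so $\varphi$ is supported on valid matchings. Let $\Phi$ be the linear functional that sends a monomial with support $S$ to $\varphi(S)$. Put $\eta=n^{2\delta}\theta^{T-2d}$, so that $\eta\leq n^{-18d}$.

\begin{lemma}\label{lem:exact}
There is a function $\psi$, supported on valid matchings of size at most $2d$, such that $\max_S|\psi(S)-\varphi(S)|\lesssim\eta$ and
\begin{equation}\label{eq:marg}
\sum_{u\in[n]}\psi(S\cup\{(i,u)\})=\psi(S)
\end{equation}
whenever $|S|<2d$ and $i$ is not a label of $S$.
\end{lemma}

\begin{proof}
We first compare the two sides of \eqref{eq:marg} for $\varphi$. The graphs on the left in which $(i,u)$ is not isolated are exactly the graphs on the right that use the label $i$. A graph on the right that avoids $i$ and has $v<T$ vertices extends by an isolated site $(i,u)$ in $n-v$ ways, and $(n-v)/(n)_{v+1}=1/(n)_v$. So the two sides differ only by the terms of $\varphi(S)$ that have $T$ vertices and avoid $i$.

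Fix an isomorphism type of such a graph, and take both boundaries to be $S$. Up to a symmetry factor, the sum of $\omega$ over this type is the product of an entry of $M^G_\alpha$ and an entry of $M^\Gamma_{\alpha'}$. Here $\alpha'$ is $\alpha$ with one more isolated vertex, which lies in both boundaries and is sent to $i$. By Lemma~\ref{lem:norm}, the two sides differ by
\[
\lesssim n^{2\delta-T}(\Lambda N)^{T-|S|}\leq\eta\,n^{-|S|}.
\]
Write $\Phi_I(a)=\sum_{S\in\calX_I}\varphi(S)a(S)$. Adding labels one at a time, we find that a function $a$ on $\calX_J$ and its lift to $\calX_I$ satisfy
\begin{equation}\label{eq:approxmarg}
|\Phi_I(a)-\Phi_J(a)|\lesssim\eta\max|a|.
\end{equation}

Using Lemma~\ref{lem:pure}, define $\Psi_I(a)=\sum_{J\subseteq I}\Phi_J(a_J)$. For $S\in\calX_I$, put $\psi(S)=\Psi_I(\Ind_S)$. By uniqueness of the decomposition, lifting a function does not change its value under these functionals. This gives \eqref{eq:marg}. For $a=\Ind_S$ we have
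\[
n^{-|J|}\max a_J^2\leq\norm{a_J}_J^2\leq2n^{-|I|}w(S).
\]
Hence $\max|a_J|\lesssim1$, and \eqref{eq:approxmarg} gives $|\psi(S)-\varphi(S)|\lesssim\eta$.
\end{proof}

Let $\Psi$ send a monomial with support $S$ to $\psi(S)$. It annihilates every multiple of degree at most $2d$ of an equation in \eqref{eq:system}. For the last equation, this is \eqref{eq:marg} when the monomial avoids the label $i$, and it follows from the support of $\psi$ otherwise. It remains to show that $\Psi(1)>0$ and that $\Psi$ is nonnegative on squares.

\medskip
\noindent\textbf{Step 4: Splitting shapes.} A $U$--$V$ \emph{separator} is a vertex set that meets every $U$--$V$ path. We say that $S$ is \emph{linked} to $V$ if there are $|S|$ disjoint $S$--$V$ paths. A shape $(\sigma;U,S)$ is \emph{left} if
\begin{itemize}
\item[(L1)] $S$ is the only $U$--$S$ separator with at most $|S|$ vertices;
\item[(L2)] every vertex outside $S$ can be reached from $U$ in $\sigma-S$;
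\item[(L3)] no edge has both ends in $S$.
\end{itemize}
The \emph{body} of $\sigma$ is $\calV(\sigma)\setminus S$. A left shape is proper, and $S$ is linked to $U$ by Menger's theorem. Since $U$ is a separator, either $|U|>|S|$, or $\sigma$ is \emph{trivial}, meaning that $\calV(\sigma)=U=S$.

Suppose that $(\sigma;U,S)$ is left and that $(\beta;S,V)$ is a shape with $\calV(\sigma)\cap\calV(\beta)=S$. We write $\sigma\circ\beta$ for their union, with boundaries $U$ and $V$.

\begin{lemma}\label{lem:split}
\emph{(a)} Every shape $(\alpha;U,V)$ has a unique splitting $\alpha=\sigma\circ\beta$ in which $(\sigma;U,S)$ is left and $S$ is linked to $V$ in $\beta$.

\emph{(b)} If $(\sigma;U,S')$ is left, then a composition $\sigma\circ\gamma$ with $(\gamma;S',S)$ is left if and only if $\gamma$ is left.
\end{lemma}

\begin{proof}
(a) Choose a minimum $U$--$V$ separator $S$ for which the set $A$ of vertices reachable from $U$ in $\alpha-S$ is smallest. Let $\sigma$ consist of $A\cup S$ and the edges that meet $A$, and let $\beta=\alpha-A$. Conditions (L2) and (L3) hold, and Menger's theorem links $S$ to $V$ in $\beta$. Any other $U$--$S$ separator of $\sigma$ with at most $|S|$ vertices would be a minimum separator of $\alpha$ containing a vertex of $A$. Its reachable set would be a proper subset of $A$. This proves (L1).

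In any splitting, $S$ is a minimum separator and the body of $\sigma$ is its reachable set. So $S$ determines the splitting. Put $\partial A=(U\cup\calN(A))\setminus A$. This set meets every path from $U$ to a vertex outside $A$, and $|\partial A|=|U\cup A\cup\calN(A)|-|A|$ is submodular in $A$. Consider two splittings, with separators $S_1,S_2$ of size $s$ and bodies $A_1,A_2$. We have $\partial A_i\subseteq S_i$ and $|\partial(A_1\cup A_2)|\geq s$, so $|\partial(A_1\cap A_2)|\leq s$. The last set is a $U$--$S_i$ separator of $\sigma_i$ for $i=1,2$. By (L1), it equals both $S_1$ and $S_2$.

(b) Every path from $U$ to a vertex of $\gamma$ meets $S'$, and stays in $\gamma$ from its last vertex in $S'$ onward. Hence (L1)--(L3) pass from $\sigma\circ\gamma$ to $\gamma$.

Conversely, let $\gamma$ be left. Fix $|S'|$ disjoint paths from $U$ to $S'$ in $\sigma$. They give (L2) for the composition, and (L3) is clear. Let $C$ be a $U$--$S$ separator of the composition with $|C|\leq|S|$. Put $C_0=C\setminus\calV(\gamma)$, and let $E\subseteq S'$ be the set of ends of the fixed paths that meet $C_0$. Then $(C\setminus C_0)\cup E$ separates $S'$ from $S$ in $\gamma$ and has at most $|S|$ vertices. So it equals $S$, and counting gives $|E|=|C_0|$ and $E\cap C=\emptyset$. A path from $U$ that first meets $S'$ in $E\subseteq S$ must therefore meet $C_0$. Thus $C_0\cup(S'\setminus E)$ is a $U$--$S'$ separator of $\sigma$ of size $|S'|$. By (L1), $C_0=\emptyset$, and so $C=S$.
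\end{proof}

\medskip
\noindent\textbf{Step 5: A change of variables.} A \emph{ribbon} is a shape whose vertex set is a matching. We will estimate sums over ribbons with distinguished vertex subsets, in which $\omega$ is multiplied by two functions. Each function reads the labels of some of the subsets and the positions of some of them.

We always group such a sum by isomorphism \emph{type}, that is, by the shape together with its distinguished subsets. There are $\lesssim1$ types. Up to automorphisms, a ribbon of a given type is a pair of unrelated injections, one into $[k]$ and one into $[n]$. The sum over a type is thus a bilinear form in $M^\Gamma\otimes M^G$. The boundaries for $M^\Gamma$ are the vertices whose labels the two functions read. The boundaries for $M^G$ are those whose positions they read. Replacing sets by ordered tuples changes Euclidean norms by a factor $\lesssim1$. So the form has norm $\lesssim\norm{M^\Gamma}\norm{M^G}$, and Lemma~\ref{lem:norm} applies to each factor.

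Modulo the first two families of equations in \eqref{eq:system}, a polynomial of degree at most $d$ has the form $f=\sum_Sf(S)\prod_{(i,u)\in S}x_{iu}$. Here $f(S)=0$ unless $S$ is a valid matching of size at most $d$.

A \emph{mark} is a triple $\mu=(X,Y,j)$ with $X\subseteq[k]$, $Y\subseteq[n]$ and $0\leq|X|,|Y|,j\leq T$. The empty mark is $(\emptyset,\emptyset,0)$. For a matching $S$ and $0\leq r\leq T$, define
\begin{equation}\label{eq:g}
g_r(S,\mu)=n^{-r-j/2}\binom rj\sum_{(\sigma;U,S)}f(U)\,\omega(\sigma),\qquad g=\sum_{r=0}^Tg_r.
\end{equation}
The sum runs over left ribbons with right boundary $S$ whose body has $r$ sites and uses every label in $X$ and every position in $Y$. It vanishes if $|S|>d$. Let $g^0$ be the restriction of $g$ to the empty mark, and let $g^*$ be its restriction to the other marks. We use the norm
\[
\norm g^2=\sum_{S\text{ valid}}\ \sum_\mu n^{-|S|}g(S,\mu)^2,
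\]
and the same norm without marks for $f$.

\begin{lemma}\label{lem:normal}
Without changing $\Psi(f^2)$, we may assume that $g^0$ is pure on every $\calX_I$. For every $f$ we have
\begin{equation}\label{eq:crude}
\norm f\lesssim n^{d/2}\norm{g^0},\qquad \norm{g_r}\lesssim n^{2d}\theta^r\norm{g^0}.
\end{equation}
\end{lemma}

\begin{proof}
The value $g^0(S)$ is $f(S)$ plus a combination of values of $f$ on larger matchings. Treat the label sets $I$ in order of decreasing size. On $\calX_I$, write $g^0$ as a pure function plus lifts of functions $b_J$ with $J\subsetneq I$. Subtract these lifts from $f$ on $\calX_I$, and add each $b_J$ to $f$ on $\calX_J$. This makes $g^0$ pure on $\calX_I$ and does not affect the label sets already treated. It changes the polynomial $f$ by a sum of multiples of the equations \eqref{eq:system}, each of degree at most $d$. Hence $\Psi(f^2)$ is unchanged.

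Consider a type in \eqref{eq:g} with $|U|=a'$ and $|S|=a$. It has $a$ disjoint $U$--$S$ paths. By Lemma~\ref{lem:norm}, it acts on $f$ with norm
\[
\lesssim n^{(a'-a)/2}\,n^{-r}\,n^{2\delta}(\Lambda N)^r=n^{2\delta}\theta^rn^{(a'-a)/2}.
\]
Let $f_a$ be the part of $f$ on matchings of size $a$. Nontrivial types have $r\geq1$, so
\[
\norm{f_a}\leq\norm{g^0}+\sum_{a'>a}n^{(a'-a)/2}\norm{f_{a'}}.
\]
Downward induction gives $\norm{f_a}\leq(2\sqrt n)^{d-a}\norm{g^0}$. Both bounds in \eqref{eq:crude} follow.
\end{proof}

From now on we assume that $g^0$ is pure on every $\calX_I$.

\medskip
\noindent\textbf{Step 6: The marked part is small.}

\begin{lemma}\label{lem:marks}
$\norm{g^*}\lesssim n^{2\delta}\theta\norm{g^0}$.
\end{lemma}

\begin{proof}
Fix a valid $S$ and a nonempty mark $\mu=(X,Y,j)$. Read the factor $\binom rj$ in \eqref{eq:g} as a sum over $j$-element subsets $\Omega$ of the body. Let $Z$ consist of the sites of the body that have a label in $X$, have a position in $Y$, or belong to $\Omega$.

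Apply Lemma~\ref{lem:split}(a) to $(\sigma;U,S\cup Z)$. This gives $\sigma=\sigma_0\circ\gamma$, where $(\sigma_0;U,S')$ is left. By part (b), $(\gamma;S',S)$ is left. Its body contains $Z$, and $S'$ is linked to $S\cup Z$ in $\gamma$. Call a pair $(\gamma,\Omega)$ with these properties a \emph{bridge} for $(S,\mu)$.

Conversely, take a bridge and a left ribbon $\sigma_0$ with right boundary $S'$. By Lemma~\ref{lem:split}, they arise from exactly one term of \eqref{eq:g}, provided that the body of $\sigma_0$ shares no label and no position with $\calV(\gamma)\setminus S'$. We remove this proviso by inclusion--exclusion and obtain
\begin{equation}\label{eq:rec}
g_r(S,\mu)=\sum_{t=1}^rn^{-t-j/2}\sum_{(\gamma,\Omega)}\omega(\gamma)\sum_{X',Y'}(-1)^{|X'|+|Y'|}g_{r-t}\big(S',(X',Y',0)\big).
\end{equation}
Here the bridge has a body of size $t$, and $X'$ and $Y'$ range over sets of labels and of positions of $\calV(\gamma)\setminus S'$.

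Invalid $S'$ contribute nothing to \eqref{eq:rec}. Indeed, a conflicting pair in $S'$ is not contained in $S$. Adding the edge on this pair does not affect whether $\gamma$ is a bridge, and it multiplies $\omega(\gamma)$ by $-1$. We may therefore write \eqref{eq:rec} as $g_r^*=\sum_t\calK_tg_{r-t}$, where $\calK_t$ acts on functions of a mark and a valid matching of size at most $d$.

Fix a type in $\calK_t$ with $|S|=a$ and $|S'|=a'$. The vertex sets that are linked to a fixed set form the independent sets of a matroid \cite{Perfect}. Since $S$ is linked to $S'$, and $S'$ is linked to $S\cup Z$, there are $a'$ disjoint paths from $S'$ whose ends are all of $S$ and $a'-a$ sites of $Z$. Among the latter ends, let $t_3$ lie in $\Omega$, and let $t_2$ of the others have a position in $Y$. The remaining $t_1$ ends have a label in $X$. Note that $t_3\leq j$.

For $M^\Gamma$ we use the $a+t_1$ paths that end in $S$ or in the last group. For $M^G$ we use the $a+t_2$ paths that end in $S$ or in the second group. The starting points of the $t_1$ paths are then boundary vertices off the paths used for $M^G$. Lemma~\ref{lem:norm} gives
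\[
\norm{M^\Gamma}\lesssim n^\delta\Lambda^{t-t_1},\qquad \norm{M^G}\lesssim n^\delta N^{t-t_2}(\sqrt n/N)^{t_1}.
\]
The weights in our norm contribute $n^{(a'-a)/2}=n^{(t_1+t_2+t_3)/2}$. Including the factor $n^{-t-j/2}$, the type has norm
\begin{equation}\label{eq:bridge}
\lesssim n^{2\delta}\,\theta^{t-t_1}\,(\sqrt n/N)^{t_2}\,n^{(t_3-j)/2}\leq n^{2\delta}\theta^{t-t_1}.
\end{equation}
Since $t_1\leq d$ and $\theta\geq n^{-1/2}$, it follows that $\norm{\calK_t}\lesssim n^d\theta^t$.

The bound \eqref{eq:bridge} gains a factor $\theta$ unless $t_1=t$. In that case $\calV(\gamma)=S'$, $Y=\emptyset$, $j=0$, and $X$ is the label set of $S'\setminus S$. Call such bridges \emph{flat}. For them $X'=Y'=\emptyset$, and every edge set on $S'$ with no edge inside $S$ is allowed. Put $\calK=\sum_{t\leq T}\calK_t$. The flat bridges contribute to $(\calK g)(S,\mu)$ exactly
\[
\frac{n^{-|X|}}{w(S)}\sum_{S'}w(S')\,g^0(S'),
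\]
where $S'$ ranges over the valid extensions of $S$ to the labels in $X$. This is zero by \eqref{eq:pure}. Consequently $\norm{\calK g}\lesssim n^{2\delta}\theta\norm g$.

The difference $\calK g-g^*$ is the sum of $\calK_tg_r$ over $t,r\leq T$ with $t+r>T$. By \eqref{eq:crude}, its norm is $\lesssim n^{3d}\theta^T\norm{g^0}\leq\theta\norm{g^0}$. Hence
\[
\norm{g^*}\lesssim n^{2\delta}\theta\big(\norm{g^0}+\norm{g^*}\big).
\]
The coefficient on the right, including the hidden factor, is at most $n^{3\delta}\theta\leq1/2$. The lemma follows.
\end{proof}

\medskip
\noindent\textbf{Step 7: Positivity.} By \eqref{eq:phi},
\[
\Phi(f^2)=\sum_{(R;U,V)}f(U)f(V)\frac{\omega(R)}{(n)_{v(R)}},
\]
where the sum is over proper ribbons with at most $T$ vertices.

Apply Lemma~\ref{lem:split}(a) from the left, and then to the remainder from the right. This splits $R$ into left ribbons $(\sigma;U,S)$ and $(\sigma';V,S')$ and a ribbon $(\tau;S,S')$ that has $|S|=|S'|$ disjoint $S$--$S'$ paths. The ribbon $R$ is proper exactly when $\tau$ is, and we then call $\tau$ a \emph{middle} ribbon. Conversely, such a triple comes from a unique $R$, provided that the two bodies and $\calV(\tau)$ pairwise share no label and no position.

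We again remove the proviso by inclusion--exclusion. Let $A,A',A_\tau$ be the label sets of the two bodies and of $\tau$. The indicator that they are pairwise disjoint equals
\[
\sum_{X_0\subseteq(A\cap A')\setminus A_\tau}\ \sum_{X_1\subseteq A\cap A_\tau}\ \sum_{X_2\subseteq A'\cap A_\tau}(-1)^{|X_0|+|X_1|+|X_2|}.
\]
The positions give sets $Y_0,Y_1,Y_2$ in the same way.

Next we separate the denominator. Put $h(v)=n^v/(n)_v$, and let $\Delta$ be the forward difference operator. If the bodies have sizes $r,r'$ and $v(\tau)=v$, then
\[
\frac1{(n)_{v+r+r'}}=n^{-v-r-r'}\sum_{j,j'}\binom rj\binom{r'}{j'}\Delta^{j+j'}h(v).
\]
Let $\Xi$ be a sum of $n+1$ independent standard exponential variables. Then $h(v)=\bE(n/\Xi)^v$. For $v\leq T$ and $m\leq2T$, the Cauchy--Schwarz inequality gives
\[
|\Delta^mh(v)|=\big|\bE\big[(n/\Xi)^{v+m}(1-\Xi/n)^m\big]\big|\leq\sqrt{h(6T)\,\bE(1-\Xi/n)^{2m}}\lesssim n^{-m/2}.
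\]
So the numbers $\kappa_{v,m}=n^{m/2}\Delta^mh(v)$ satisfy $|\kappa_{v,m}|\lesssim1$.

The sums over $\sigma$ and $\sigma'$ are now independent, and each has the form \eqref{eq:g}. We obtain the exact identity
\[
\Phi(f^2)=\sum_{r+r'+v\leq T}Q_v(g_r,g_{r'}),\qquad
Q_v(g,g')=n^{-v}\sum\pm\,\kappa_{v,j+j'}\,\omega(\tau)\,g(S,\mu)\,g'(S',\mu'),
\]
where $\mu=(X_0\cup X_1,Y_0\cup Y_1,j)$ and $\mu'=(X_0\cup X_2,Y_0\cup Y_2,j')$. The sum in $Q_v$ runs over middle ribbons $\tau$ with $v$ vertices, over $j$ and $j'$, and over the six sets. The set $X_0$ avoids the labels of $\tau$, while $X_1$ and $X_2$ are sets of labels of $\calV(\tau)\setminus S$ and $\calV(\tau)\setminus S'$. The sets $Y_i$ satisfy the same conditions for positions. The sign is $-1$ raised to the total size of the six sets. Edges inside $S$ or inside $S'$ are unrestricted, so only valid $S$ and $S'$ contribute.

Fix a type in $Q_v$ with $|S|=s\leq d$, together with the sizes of $X_0$ and $Y_0$. Represent $X_0$ by isolated vertices in both boundaries of the shape for $M^\Gamma$, and $Y_0$ likewise for $M^G$. Each such vertex is a further path, and the shapes have at most $2T$ vertices. By Lemma~\ref{lem:norm}, the type is a bilinear form of norm
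\begin{equation}\label{eq:middle}
\lesssim n^{s-v}\,n^{2\delta}(\Lambda N)^{v-s}=n^{2\delta}\theta^{v-s}.
\end{equation}
Put $Q=\sum_{v\leq T}Q_v$. The terms of $Q(g,g)$ that are missing from $\Phi(f^2)$ have $r+r'+v>T$. By \eqref{eq:crude} and \eqref{eq:middle},
\[
|\Phi(f^2)-Q(g,g)|\lesssim n^{5d}\theta^T\norm{g^0}^2\leq n^{-15d}\norm{g^0}^2.
\]

The types with $v=s$ and both marks empty contribute to $Q(g,g)$ exactly
\[
\sum_{S\text{ valid}}n^{-|S|}h(|S|)\,w(S)\,g^0(S)^2\geq\norm{g^0}^2.
\]
Every other type has $v>s$ or reads $g^*$ on at least one side. By \eqref{eq:middle} and Lemma~\ref{lem:marks}, these types contribute $\lesssim n^{4\delta}\theta\norm{g^0}^2$ in absolute value. Therefore $\Phi(f^2)\geq\frac12\norm{g^0}^2$.

Finally, there are $\lesssim n^{2d}$ matchings of size at most $d$. By Lemma~\ref{lem:exact} and \eqref{eq:crude},
\[
|\Psi(f^2)-\Phi(f^2)|\lesssim\eta\Big(\sum_S|f(S)|\Big)^2\lesssim\eta\,n^{3d}\norm f^2\lesssim n^{-14d}\norm{g^0}^2.
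\]
Hence $\Psi(f^2)\geq\frac14\norm{g^0}^2\geq0$. For $f=1$, the function $g^0$ is the indicator of the empty matching, so $\Psi(1)\geq1/4$. Thus $\Psi/\Psi(1)$ is a degree-$2d$ pseudo-copy of $\Gamma$ in $G$. \qed

\subsection{Proof of Theorem~\ref{thm:paley}}

Here $W_{uv}=\chi(u-v)$, where $\chi$ is the quadratic character of $\mathbb F_p$. We use two classical results.
\begin{itemize}
\item Weil's bound \cite[Theorem 5.41]{LN}: if a polynomial $P$ of degree $m$ is not a constant times a square, then $|\sum_y\chi(P(y))|\leq m\sqrt p$.
\item Tutte's theorem \cite{Tutte}: if $|\calN(J)|\geq|J|$ for every independent set $J$ of a graph, then the graph has a spanning subgraph whose components are single edges and cycles.
\end{itemize}

Let $H$ have $v$ vertices, none of them isolated. Choose an independent set $I$, possibly empty, that maximizes $|I|-|\calN(I)|$. Put $C=\calN(I)$, so that $|I|\geq|C|$. Let $H'=H-I-C$ and $v'=v(H')$. If $J$ is independent in $H'$, then $I\cup J$ is independent in $H$. By the choice of $I$, the set $J$ has at least $|J|$ neighbors in $H'$.

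Apply Tutte's theorem to $H'$ and cut the cycles into short paths. This partitions $\calV(H')$ into stars with one or two leaves. Let $A$ be the set of centers and $B$ the set of leaves. Then $|B|\geq v'/2$, and each $B'\subseteq B$ has at least $|B'|/2$ neighbors in $A$.

We claim that any functions $\xi,\zeta$ bounded by $1$ in absolute value satisfy
\begin{equation}\label{eq:bilinear}
\Big|\sum_{x,y}\xi(x)\zeta(y)\prod_{\substack{a\in A,\ b\in B\\ ab\in H}}\chi(x_a-y_b)\Big|\leq v^{O(v)}p^{7v'/8},
\end{equation}
where $x\in\mathbb F_p^A$, $y\in\mathbb F_p^B$, and all $v'$ coordinates are distinct. Apply the Cauchy--Schwarz inequality in $y$, and extend the resulting sum of squares to all of $\mathbb F_p^B$. The square of the left side is at most
\[
p^{|B|}\sum_{x,x'}\ \prod_{b\in B}\Big|\sum_z\chi\Big(\prod_{a\in A:\ ab\in H}(x_a-z)(x'_a-z)\Big)\Big|.
\]
Here each of $x,x'$ has distinct coordinates, and $z\in\mathbb F_p$ avoids the coordinates of both.

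Let $B'$ be the set of $b\in B$ for which $\{x_a:ab\in H\}=\{x'_a:ab\in H\}$. For $b\in B'$, the inner sum is at most $p$. For $b\notin B'$, the polynomial has a simple root, so the inner sum is $O(v\sqrt p)$. Given $B'$, the value $x'_a$ is a coordinate of $x$ for every neighbor $a\in A$ of $B'$. So at most $v^vp^{2|A|-|B'|/2}$ pairs $(x,x')$ give this set $B'$. The last display is therefore at most $v^{O(v)}p^{2|A|+3|B|/2}$. Since $|A|+3|B|/4\leq7v'/8$, this proves \eqref{eq:bilinear}.

Now fix the images of $C$ in the sum $c_H(P_p)$, in at most $p^{|C|}$ ways. The edges to $C$, and the requirement to avoid its images, give each remaining vertex a weight bounded by $1$. A vertex of $I$ has at least one neighbor, and all its neighbors lie in $C$. By Weil's bound, its weights sum to $O(v\sqrt p)$.

The images of $I$ must also differ from each other and from those of $H'$. Write this condition as a product of factors $1-\Ind[\text{two images agree}]$, and expand it into at most $2^{v^2}$ terms. Each term merges the vertices into groups, of three kinds.
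\begin{itemize}
\item A group with two or more vertices of $H'$ makes the term zero.
\item A group with one vertex of $H'$ gives that vertex a bounded weight.
\item A group inside $I$ contributes a factor $O(v\sqrt p)$ if it is a singleton, and at most $p$ otherwise.
\end{itemize}
The remaining sum over $H'$ has the form \eqref{eq:bilinear}, with the vertex weights and the edges inside $A$ and $B$ absorbed into $\xi$ and $\zeta$. Thus
\[
|c_H(P_p)|\leq2^{O(v^2)}p^{|C|+|I|/2+7v'/8}\leq2^{O(v^2)}p^{7v/8},
\]
because $|C|+|I|/2\leq\frac34(|C|+|I|)$. Taking $v$-th roots completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:paley}}

At $q=1/2$, every graph $\Gamma$ on $k$ vertices has $\Lambda_D(\Gamma)\leq k$. Take $D$ as in Theorem~\ref{thm:main}, with $\eps/2$ in place of $\eps$. If $c$ is a small enough absolute constant and $p$ is large, then \eqref{eq:large} holds and $D=o(\log p)$. By Theorem~\ref{thm:paley},
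\[
\Lambda_D(\Gamma)\Lambda_D(P_p)\leq2^{O(D)}p^{1-\eps}\leq p^{1-\eps/2}.
\]
So Theorem~\ref{thm:main} gives a pseudo-copy.

If $\Gamma$ is a clique, substitute $y_u=\sum_ix_{iu}$. The polynomials $y_u^2-y_u$, the products $y_uy_v$ for non-edges $uv$, and $\sum_uy_u-k$ are linear combinations of the equations \eqref{eq:system}. The pseudo-copy therefore gives a feasible point of the clique relaxation with value $k$. \qed

\subsection{Proof of Theorem~\ref{thm:lowdeg}}

Take $D$ as in Theorem~\ref{thm:main}, with $\eps/4$ in place of $\eps$, and put $D'=D^2$. The products of entries of $W^G$ over edge sets are orthonormal under $\calG(n,q)$. For a graph $H$ with $v\leq D$ vertices, none isolated, this gives $\bE\,c_H(G)^2=|\mathrm{Aut}(H)|\,(n)_v$. The computation uses only $D'$-wise independence. By Markov's inequality and a union bound over the finitely many $H$, we have $\Lambda_D(G)\leq n^{1/2+\eps/8}$ with probability $1-o(1)$.

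At host size $m$, there are $(m)_v/|\mathrm{Aut}(H)|$ edge sets isomorphic to $H$. Under $\mathcal H_1$, the product over each of them has mean $c_H(\Gamma)/(m)_v$. Parseval's identity gives
\[
\norm{L_{m,\leq D'}}^2=1+\sum_H\frac{c_H(\Gamma)^2}{|\mathrm{Aut}(H)|\,(m)_{v(H)}},
\]
where $H$ runs over the isomorphism classes of graphs with between $1$ and $D'$ edges and no isolated vertices. The assumptions on $\Gamma$ thus imply $\Lambda_D(\Gamma)\leq n^{\eps/16}\sqrt{Dm}$. On the event above, and for large $n$,
\[
\Lambda_D(\Gamma)\Lambda_D(G)\leq\sqrt D\,n^{1-5\eps/16}\leq n^{1-\eps/4}.
\]
Condition \eqref{eq:large} holds for large $n$ because $q(1-q)\geq n^{-o(1)}$. Theorem~\ref{thm:main} now applies to all these structures at once. \qed

\section{Conclusion and Outlook}\label{sec:conc}

At fixed degree and near-constant density, finitely many signed counts of a structure and of a host can guarantee that SoS fails to exclude the structure. Several questions remain open. The first is the correct exponent for Paley cliques at large constant degree. Our lower bound gives $1/8$, the eigenvalue bound gives $1/2$, and any improvement of the exponent in Theorem~\ref{thm:paley} would carry over directly. The second is whether a version of the criterion holds up to logarithmic degree. The third concerns polynomially small $q$, where the factors hidden in our estimates are no longer negligible and the definition of $\Lambda_D$ presumably has to change. Finally, one would like a condition on the pair $(\Gamma,G)$ that is necessary as well as sufficient.

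\end{document}
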